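# The Resolution of Forward Operator Calibration Using Optimal Transport under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Puthawala, Hauck and Osher proposed calibrating a forward operator by minimizing the *structure* of the residual, a seminorm built from the Earth Mover's Distance. We determine the worst-case resolution of this rule up to logarithmic factors. The setting is $m$ measurements on a grid of dimension $d\ge3$, Gaussian white noise of level $\sigma$, and least squares or Tikhonov reconstruction of $n$ unknowns. There are polynomially many candidate operators, and each noiseless residual, after centering, has $L^2$ norm at most a constant times its structure.

We prove that the rule resolves misfits of size $\sigma m^{-1/2}n^{1/2-1/d}$, although the noise alone has structure of order $\sigma m^{-1/d}$. When $n$ and $m/n$ exceed a power of $\log m$, we construct two operators for which a logarithmically smaller misfit makes the rule choose the wrong one with high probability. For least squares fits of equal rank, the worst-case exponent of the structure is therefore better than that of the $L^2$ norm when $d=3$, equal when $d=4$, and worse when $d\ge5$.

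## 2 Introduction

### 2.1 Motivation

When an overdetermined inverse problem is solved with the wrong forward operator, part of the signal remains in the residual. Puthawala, Hauck and Osher [1] measure this remainder by the cost of transporting the positive part of the centered residual to its negative part. They call this cost the structure and select the operator that minimizes it. In their planar experiments the method improves as the problem becomes more overdetermined.

Their analysis shows that grid noise has expected structure at most $2\sqrt d\,\sigma m^{-1/d}$ when $d\ge3$. We call $\sigma m^{-1/d}$ the *noise floor*. A misfit well above the floor is visible by the triangle inequality.

The floor does not determine the accuracy of the method. All candidates are tested on the same noise, so much of the floor may cancel in the comparison. On the other hand, each reconstruction absorbs a different part of that noise, which can favor a wrong candidate. We quantify both effects.

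### 2.2 Prior Work

Bounds on the effect of noise on transport misfits appear in [1, 2]. Lager, Mordant and Moscovich [3] give bounds for signed Wasserstein distances between noisy planar images. These estimates concern the size of the floor. For random point clouds, the corresponding theory goes back to [4], and the planar constants were recently identified [5].

Finer results are known for strictly convex costs. Feng and Mordant [6] and Feng [7] determine the fluctuations of the quadratic matching cost, for which dimension four is critical. Goldman, Koch and Trevisan [8] prove concentration for powers $p\ge2$.

For minimum distance estimation from samples, Bernton, Jacob, Gerber and Robert [9] obtain the parametric rate for $W_1$ on the line and leave higher dimensions open. Parametric rates hold in every dimension if the distance is first smoothed [10]. None of these works quantifies the effect of a fit with a growing number of unknowns.

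### 2.3 Our contribution

We show that the structure of a noisy residual responds quadratically to a coherent misfit below the floor (Theorem 1). This gives the resolution

$$\text{noise floor}\times(n/m)^{1/2-1/d}$$

up to logarithms (Theorem 2), so the gain over the floor is an explicit power of the overdetermination ratio. An example shows that the exponent cannot be improved for this rule (Theorem 4). We also find the detection limit of the test that compares the structure with a fixed threshold (Theorem 3).

The theorems assume $d\ge3$, Gaussian noise, linear reconstruction, and misfits that are coherent in the sense of Definition 3. They are asymptotic, and we do not optimize the logarithms.

## 3 Background

### 3.1 Inverse Problems

Divide $Y=[0,1]^d$ into $m=N^d$ cubical cells of side $\epsilon=1/N$, where $N$ is a power of two. Let $\mathcal B\subset L^2(Y)$ be the space of functions that are constant on each cell. We observe $b+\eta$, where $b\in\mathcal B$ is deterministic and the cell values of $\eta$ are independent $\mathcal N(0,\sigma^2)$ variables.

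The candidate operators are $L_\theta:\mathbb R^n\to\mathcal B$ for $\theta\in\Theta$, with $1\le n\le m$. Reconstructing the unknown and applying $L_\theta$ gives the fitted data $A_\theta(b+\eta)$.

**Definition 1 (Fit).** An *$n$-fit* is a deterministic self-adjoint map $A$ on $\mathcal B$ with $0\le A\le I$ and rank at most $n$.

Least squares gives an $n$-fit, the orthogonal projection onto the range of $L_\theta$. So does Tikhonov regularization with penalty matrix $P\ge0$, for which $A_\theta=L_\theta(L_\theta^*L_\theta+P)^{-1}L_\theta^*$. The residual is

$$r_\theta=g_\theta+(I-A_\theta)\eta,\qquad g_\theta=(I-A_\theta)b .$$

We call the noiseless residual $g_\theta$ the *misfit*.

### 3.2 Earth Mover's Distance

Write $\bar g$ for the mean of $g$, and let $\operatorname{EMD}$ be the 1-Wasserstein distance with Euclidean ground metric.

**Definition 2 (Structure [1]).** $\operatorname{struc}[g]=\operatorname{EMD}\big((g-\bar g)_+,(g-\bar g)_-\big)$.

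By Kantorovich–Rubinstein duality [11],

$$\operatorname{struc}[g]=\max\Big\{\int_Y fg:\ f\text{ is 1-Lipschitz},\ \bar f=0\Big\}.$$

A maximizer is called a *potential* of $g$.

## 4 Applying EMD to calibration

Fix $d\ge3$, $K\ge1$ and $M\ge4$. Throughout, $\Lambda=(\log m)^\gamma$ for a sufficiently large $\gamma=\gamma(d)$, and $m\ge m_0(d,K,M)$. All proofs are in the appendix.

### 4.1 Residual and operator correctness

The natural benchmark is selection by the $L^2$ norm. Its resolution is the classical one for chi-squared statistics (see [12]).

**Proposition 1 (Selection by the $L^2$ norm).** *Suppose that $|\Theta|\le m^K$, that every $A_\theta$ is an orthogonal projection of rank $n$, and that some misfit vanishes. With probability at least $1-m^{-K}$, every minimizer $\theta$ of $\|r_\theta\|_2$ satisfies*

$$\|g_\theta\|_2\le\Lambda\sigma m^{-1/2}n^{1/4}.$$

The structure is designed for misfits that do not oscillate rapidly. We express this by a condition that does not depend on amplitude.

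**Definition 3 (Coherence).** A function $g\in\mathcal B$ is *coherent* if $\|g-\bar g\|_2\le M\operatorname{struc}[g]$.

For example, take the cell averages of a fixed nonconstant $C^1$ function. By [1, Theorem 2], all their multiples are coherent for a suitable $M$ and all large $m$. Since $\operatorname{struc}[g]\le\sqrt d\,\|g-\bar g\|_2$, the two measures of size are equivalent on coherent functions.

### 4.2 Theoretical Results

Set

$$\delta=\sigma m^{-1/2}n^{1/2-1/d}=\sigma\epsilon\,(n/m)^{1/2-1/d},\qquad \Phi(t)=\frac{t^2}{t+\sigma\epsilon}.$$

**Theorem 1 (Response of the structure).** *Let $A$ be an $n$-fit, let $g$ be deterministic and coherent, and put $t=\operatorname{struc}[g]$. With probability at least $1-m^{-K}$,*

$$\frac{\Phi(t)}{\Lambda}-\frac{\Lambda\delta^2}{\sigma\epsilon}\ \le\ \operatorname{struc}[g+(I-A)\eta]-\operatorname{struc}[\eta]\ \le\ \Lambda\Phi(t)+\frac{\Lambda\delta^2}{\sigma\epsilon}.$$

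**Theorem 2 (Resolution of calibration).** *Suppose that $|\Theta|\le m^K$, that every $A_\theta$ is an $n$-fit, and that every $g_\theta$ is coherent. With probability at least $1-m^{-K}$, every minimizer $\theta^*$ of $\operatorname{struc}[r_\theta]$ satisfies*

$$\operatorname{struc}[g_{\theta^*}]\le\Lambda\Big(\delta+\min_\theta\operatorname{struc}[g_\theta]\Big).$$

In particular, suppose that $\Theta\subset\mathbb R^p$, $g_{\hat\theta}=0$ and $\operatorname{struc}[g_\theta]\ge c|\theta-\hat\theta|$. Then $|\theta^*-\hat\theta|\le\Lambda\delta/c$.

When a single operator is checked against a known phantom, the residual is $g+\eta$. There is no competing residual, so the fluctuations of the floor no longer cancel. Put

$$\delta_0=\sigma\epsilon^{\min(d/2,\;1+d/4)}.$$

**Theorem 3 (Resolution of a threshold test).**

1. *There is a threshold $c_*$ such that $\mathbb P(\operatorname{struc}[\eta]>c_*)\le m^{-K}$, and $\mathbb P(\operatorname{struc}[g+\eta]\le c_*)\le m^{-K}$ for every coherent $g$ with $\operatorname{struc}[g]\ge\Lambda\delta_0$.*
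2. *If $g$ is coherent and $\operatorname{struc}[g]\le\delta_0/\Lambda$, then for every threshold $c$,*
$$\big|\mathbb P(\operatorname{struc}[g+\eta]>c)-\mathbb P(\operatorname{struc}[\eta]>c)\big|\le1/\log m.$$

### 4.3 Comparison with prior work

The table lists calibration resolutions in units of $\sigma m^{-1/2}$, with logarithms omitted. The example in Section 5 attains the last two rows.

| | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|
| Noise floor [1] | $m^{1/6}$ | $m^{1/4}$ | $m^{1/2-1/d}$ |
| Minimum structure | $n^{1/6}$ | $n^{1/4}$ | $n^{1/2-1/d}$ |
| Minimum $L^2$ norm | $n^{1/4}$ | $n^{1/4}$ | $n^{1/4}$ |

For $d=2$ the floor is already the parametric rate $\sigma m^{-1/2}$ up to a logarithm, which is why we consider $d\ge3$. The transition at $d=4$ in Theorem 3 parallels the one found in [6, 7] for quadratic matching.

Several ingredients of the proof have precedents.

- Lemma 1 is a dual form of the multigrid transport plan in [1], together with a standard test function of the kind used in [3].
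- Lemma 2 plays the role of the strong concavity estimate that Delalande and Mérigot [13] proved for the quadratic cost.
- Lemma 4 uses Stampacchia's truncation method [14]. The resulting height exponent is the one that Dario, Harel and Peled [15] found for uniformly convex surfaces in a random field.

The main difficulty is the lower bound in Theorem 1. The potential of the noise has slope one almost everywhere. Adding a perturbation of slope $s$ and renormalizing therefore costs order $s$, which gives only the triangle inequality. We use the classical fact that 1-Lipschitz graphs are the weakly spacelike graphs of Minkowski space (see [16]), so that Lorentz boosts preserve them. Gluing approximate boosts by minima and maxima tilts the potential at a cost of order $s^2$, up to logarithms (Lemma 7).

## 5 An Example

Let $w_1,\dots,w_{m-1}$ be the orthonormal Haar basis of the mean-zero functions in $\mathcal B$, ordered from coarse to fine, with $w_1(y)=\operatorname{sign}(y_1-\frac12)$. Define two isometries from $\mathbb R^n$ to $\mathcal B$ by their columns:

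$$L_0=(w_1,\ w_{m-n+1},\dots,w_{m-1}),\qquad L_1=(w_2,\dots,w_{n+1}).$$

The true operator is $L_0$, the signal is $b=4t\,w_1$, and both reconstructions use least squares. Then $g_0=0$ and $g_1=b$. Since $\operatorname{struc}[w_1]=1/4$, both misfits are coherent and $\operatorname{struc}[g_1]=t$.

**Theorem 4 (The exponents are sharp).** *Let $\Lambda\le n\le m/\Lambda$.*

1. *If $0<t\le\delta/\Lambda$, then $\operatorname{struc}[r_1]<\operatorname{struc}[r_0]$ with probability at least $1-m^{-K}$.*
2. *If $0<t\le\sigma m^{-1/2}n^{1/4}/\Lambda$, then $\|r_1\|_2<\|r_0\|_2$ with probability at least $1/3$.*

The two fits remove the same expected noise energy. The wrong one removes it at coarse scales, where transport is expensive, and the structure rewards this.

Take $n=\lfloor m^a\rfloor$ with $0<a<1$. For $d=3$ there is a polynomially wide range of $t$ in which the structure chooses correctly with high probability, while the $L^2$ norm errs at least a third of the time. For $d\ge5$ there is such a range in which, with high probability, the $L^2$ norm is right and the structure is wrong. These are lower bounds for the two selection rules, not for all possible procedures.

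## 6 Conclusion

For $d\ge3$, Gaussian noise, linear fits and polynomially many candidates with coherent misfits, minimum structure calibration resolves errors of size $\sigma\epsilon(n/m)^{1/2-1/d}$ up to logarithms. The exponent is sharp. The limit comes from the coarse noise that a wrong operator can absorb.

We have not treated non-Gaussian noise or total variation reconstruction. We also do not know whether the lower bound is attained by the line integral operators of [1].

## A Proofs

### A.1 Notation and elementary bounds

Rescale so that the domain is $\Omega=[0,N]^d$, the cells $Q$ are unit cubes, and $\sigma=1$. Inner products and norms now refer to $L^2(\Omega)$, and the $w_k$ are normalized there. Write $S$ for the structure on $\Omega$ and $\mathcal B_0$ for the mean-zero part of $\mathcal B$.

The function $\sigma g(N\,\cdot)$ on $Y$ has structure $\sigma\epsilon S(g)/m$ and $L^2$ norm $\sigma\|g\|_2/\sqrt m$. Thus, as values of the structure, $\sigma\epsilon$ becomes $m$ and $\delta$ becomes $\beta\sqrt m$, where

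$$\beta=Nn^{1/2-1/d},\qquad\max(N,\sqrt n)\le\beta\le\sqrt m .$$

Coherence becomes

$$\|g-\bar g\|_2\le\frac{M\,S(g)}{N\sqrt m}.\tag{1}$$

Constants $C,c>0$ depend only on $d$. The letter $\lambda$ denotes a factor $C_1(\log m)^C$ with $C_1=C_1(d,K,M)$, and $X\lesssim X'$ means $X\le\lambda X'$. The exponent $\gamma$ is chosen last.

"Whp" means outside an event of probability $O(m^{-K})$. Since $K$ is arbitrary and affects only $C_1$, we may intersect polynomially many such events.

Let $J$ be the least integer with $2^{-J}\le m^{-K-10}$, and put $\kappa=4^{-J}/m$. Then $J\lesssim1$ and $\log(1/\kappa)\lesssim1$. Put $\alpha=1/2$ if $d=3$, and $\alpha=0$ if $d\ge4$.

Besides the $L^1$ Poincaré inequality on boxes, we use two standard facts.

- *Gaussian concentration* [17]. If $Z$ is standard Gaussian and $\Psi$ is 1-Lipschitz, then $\mathbb P(|\Psi(Z)-\mathbb E\Psi(Z)|>x)\le2e^{-x^2/2}$. In particular, the norm of a centered Gaussian vector is whp $\lesssim$ its root mean square.
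- *Discrete Sobolev inequality.* If $(v_B)$ is a function on a cubical grid of dimension $d\ge3$ that vanishes on at least half of the vertices, then
$$\Big(\sum_B|v_B|^{2d/(d-2)}\Big)^{1-2/d}\le C\sum_{B\sim B'}(v_B-v_{B'})^2.\tag{2}$$

For Lipschitz $v$, put

$$D_Q(v)=\int_Q|\nabla v|,\qquad [v]^2=\sum_QD_Q(v)^2.$$

The averages of $v$ on two cells $Q,Q'$ that share a face differ by at most $D_Q(v)+D_{Q'}(v)$.

Let $\Pi_R$ denote averaging over the dyadic blocks of side $R$. For $R\in\{2,4,\dots,N\}$, define

$$H_R=\Pi_{R/2}-\Pi_R,\qquad V_R=\{g\in\mathcal B:\Pi_Rg=0\},\qquad\|g\|_*=\sum_RR\,\|H_Rg\|_2 .$$

Then $\operatorname{rank}H_R\le2^dm/R^d$, and $\|g\|_*\le2R\|g\|_2$ on $V_R$.

**Lemma 1 (Multigrid bounds).** *For $g\in\mathcal B_0$ there are numbers $c_Q\ge0$ with $\sum c_Q^2\le C\|g\|_*^2$ such that $|\langle g,v\rangle|\le\sum c_QD_Q(v)$ for all Lipschitz $v$. Hence*

$$|\langle g,v\rangle|\le C\|g\|_*[v],\qquad S(g)\le C\sqrt m\,\|g\|_*.$$

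*If $g$ is constant on the dyadic blocks of side $R\ge1$, then $S(g)\ge cR\|g\|_1$.*

*Proof.* On a block $B$ of side $R$, the function $H_Rg$ has mean zero and is constant on $2^d$ equal subcubes. Therefore

$$\Big|\int_Bv\,H_Rg\Big|\le CR\sup_B|H_Rg|\int_B|\nabla v|,\qquad |B|\sup_B|H_Rg|^2\le2^d\int_B|H_Rg|^2 .$$

Let $c_Q$ be the sum of $CR\sup_B|H_Rg|$ over the blocks containing $Q$. For the last claim, test with the function equal to $\operatorname{sign}(g)\operatorname{dist}(\cdot,\partial B)$ on each block $B$. ∎

### A.2 Stability of the potential

In this subsection $h,h'\in\mathcal B_0$ have no zero cell value. This holds almost surely wherever we apply the results. Define

$$\omega_Q=\min(|h_Q|,1)+\kappa,\qquad\mathcal E_h(v)=\sum_Q\omega_QD_Q(v)^2,$$

and let $Q_t=\{x\in Q:\operatorname{dist}(x,\partial Q)>t\}$.

**Lemma 2 (Strong concavity).** *The potential $f_h$ is unique, and the following hold.*

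1. *In each open cell, $\partial_{ii}f_h$ is a measure with $|\partial_{ii}f_h|(Q_t)\le C\log(1/t)$ for $0<t\le1/4$.*
2. *If $f_h-v$ is 1-Lipschitz, then $\mathcal E_h(v)\lesssim\langle h,v\rangle+\kappa m$.*

*Proof.* Write $\varrho=\operatorname{dist}(\cdot,\partial Q)$. For a 1-Lipschitz $f$, define its upper envelope on $Q$ by

$$\hat f(x)=\min_{y\in\partial Q}\{f(y)+|x-y|\}.$$

It is 1-Lipschitz, agrees with $f$ on $\partial Q$, and satisfies $0\le\hat f-f\le1$ and $|\nabla\hat f|=1$ a.e. Using the minimizer $y$ for $x$ also at $x\pm te_i$ gives

$$\hat f(x+te_i)+\hat f(x-te_i)-2\hat f(x)\le t^2/\varrho(x).$$

Thus $1/\varrho-\partial_{ii}\hat f$ is a nonnegative measure. Test it with $\chi=\min(1,(2\varrho/t-1)_+)$, which equals one on $Q_t$ and has $\int|\nabla\chi|\le C$. This yields

$$|\partial_{ii}\hat f|(Q_t)\le C\log(1/t).\tag{3}$$

The lower envelope $\max_y\{f(y)-|x-y|\}$ has the symmetric properties.

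Let $f_h$ be any potential, let $f_h-v$ be 1-Lipschitz, and put $f=f_h-v/2$. Replace $f$ by its upper envelope where $h_Q>0$ and by its lower envelope where $h_Q<0$. The result is 1-Lipschitz on $\Omega$. If $G$ denotes the absolute change, optimality of $f_h$ gives

$$\sum_Q|h_Q|\int_QG\le\tfrac12\langle h,v\rangle.\tag{4}$$

Taking $v=0$ shows that $f_h$ equals one of its envelopes in each cell. So (3) proves claim 1.

For general $v$, the parallelogram identity gives $|\nabla f|^2\le1-|\nabla v|^2/4$. In a positive cell,

$$\nabla\hat f\cdot\nabla G\ge1-|\nabla f|\ge|\nabla v|^2/8 .$$

Integrating by parts and using (3), we obtain

$$\int_Q\frac{\chi|\nabla v|^2}{G+t}\le8\int_Q\chi\,\nabla\hat f\cdot\nabla\log(1+G/t)\le C\log^2(1/t).$$

Negative cells are symmetric. Since $\int_Q(1-\chi)|\nabla v|\le Ct$, Cauchy–Schwarz gives

$$D_Q(v)^2\le C\log^2(1/t)\Big(\int_QG+t\Big).\tag{5}$$

Take $t=\kappa$, multiply by $\min(|h_Q|,1)$ and sum. Together with (4) and $D_Q(v)\le2$, this proves claim 2.

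If $f_h-v$ is also a potential, then $G=0$ by (4). Letting $t\to0$ in (5) gives $v=0$. ∎

Uniqueness implies $f_{-h}=-f_h$. By compactness, it also implies that $f_h$ depends continuously on $h$.

**Lemma 3 (Comparison).** *Put $g=h-h'$ and $u=f_h-f_{h'}$. If $v=u$, or $v=\min((u-\mu)_+,T)$ with $\mu\in\mathbb R$ and $T>0$, then*

$$\mathcal E_h(v)\lesssim\langle g,v\rangle+\kappa m.\tag{6}$$

*With $c_Q$ as in Lemma 1, we also have $\mathcal E_h(u)\lesssim\sum c_Q^2/\omega_Q+\kappa m$.*

*Proof.* Almost everywhere, $\nabla v$ is $0$ or $\nabla u$. So both $f_h-v$ and $f_{h'}+v$ are 1-Lipschitz. Optimality of $f_{h'}$ gives $\langle h',v\rangle\le0$, and Lemma 2 gives (6). The last claim follows from $\langle g,u\rangle^2\le\mathcal E_h(u)\sum c_Q^2/\omega_Q$. ∎

### A.3 Flatness of the potential

For the next two lemmas, fix a subspace $W$ with $V_2\subset W\subset V_R$, and let $Z$ be standard Gaussian on $W$. For $a\in\mathcal B_0$ and $2^{-J}\le\tau\le1$, put

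$$F_\tau(a)=\mathbb Ef_{a+\tau Z}.$$

By symmetry, $F_\tau(0)=0$. We write $\operatorname{osc}=\max-\min$.

**Lemma 4 (Averaged stability).** *Let $g\in\mathcal B_0$ and $U=F_\tau(a)-F_\tau(a-g)$. Then*

$$[U]\lesssim1+\|g\|_*/\tau.$$

*If $g\in W$, then also $\operatorname{osc}U\lesssim R^\alpha(1+\|g\|_2/\tau)$.*

*Proof.* Put $h=a+\tau Z$ and $u=f_h-f_{h-g}$, so that $U=\mathbb Eu$.

Pair the cells within each block of side two. The normalized differences of the indicators of paired cells are orthonormal vectors in $W$. Condition on the component of $Z$ orthogonal to these vectors. Different pairs are then independent, and each $h_Q$ is Gaussian with variance $\tau^2/2$, so its density is at most $1/\tau$.

It follows that $\mathbb E\,\omega_Q^{-1}\lesssim1/\tau$. Since $\kappa m\le\tau$, Lemma 3 gives

$$\tau^{-1}\,\mathbb E\,\mathcal E_h(u)\lesssim1+\|g\|_*^2/\tau^2.\tag{7}$$

The first claim follows by summing $D_Q(U)^2\le\mathbb E[\omega_Q^{-1}]\,\mathbb E[\omega_QD_Q(u)^2]$.

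For the second claim, let $\rho\in[8\log m,16\log m)$ be a power of two, and consider the blocks of side $\rho$. Call a cell *weak* if $|h_Q|\le\tau\rho^{-d}$. Under the conditioning, a pair contains a weak cell with probability at most $4\rho^{-d}$. The number $X$ of such pairs in a block therefore satisfies $\mathbb Ee^X\le e^4$.

Outside an event of probability $C/m$, every block thus has fewer than $\rho/2$ weak cells. That event contributes at most $C$ to $\mathbb E\operatorname{osc}u$, because $u$ is 2-Lipschitz. We work on its complement.

Slice a block into $\rho$ layers perpendicular to a coordinate axis. In every direction, more than half of the layers contain no weak cell. The union of these clean layers is connected through faces, since layers in different directions intersect. The unions in two neighboring blocks are connected to each other. Indeed, for an axis parallel to the common face, some layer position is clean in both blocks.

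Choose one cell in each union, and let $v_B$ be the average of a Lipschitz function $v$ on it. Summing along paths of at most $2\rho^d$ cells that are not weak gives

$$\sum_{B\sim B'}(v_B-v_{B'})^2\lesssim\mathcal E_h(v)/\tau.\tag{8}$$

Let $\mu(k)$ be the $k$th largest value of $u$ at the block centers. On each block, $u$ is within $\sqrt d\rho$ of its central value. For a power of two $k$ with $2\le k\le\frac12(N/\rho)^d$, put

$$T=\mu(k/2)-\mu(k)-2\sqrt d\rho.$$

If $T>0$, the function $v=\min((u-\mu(k)-\sqrt d\rho)_+,T)$ vanishes outside $k$ blocks and equals $T$ on at least $k/2$ blocks. By (2) and (8),

$$T^2k^{1-2/d}\lesssim\mathcal E_h(v)/\tau.$$

If $k\le R^d$, use (6) and $\langle g,v\rangle\le\|g\|_2T\sqrt{k\rho^d}$ to get

$$T\lesssim1+k^{2/d-1/2}\|g\|_2/\tau\le1+R^\alpha\|g\|_2/\tau .$$

If $k>R^d$, use $\mathcal E_h(v)\le\mathcal E_h(u)$ to get $T\lesssim R^{1-d/2}(\mathcal E_h(u)/\tau)^{1/2}$.

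Sum over the $O(\log m)$ values of $k$, and repeat the argument with $h,g,u$ replaced by their negatives. The two middle central values differ by at most $2\rho$, because the grid is connected. Hence

$$\operatorname{osc}u\lesssim1+R^\alpha\|g\|_2/\tau+R^{1-d/2}(\mathcal E_h(u)/\tau)^{1/2}.$$

Take expectations, and use (7), $\|g\|_*\le2R\|g\|_2$ and $R^{2-d/2}\le R^\alpha$. ∎

**Lemma 5 (Concentration).** *Fix $a\in\mathcal B_0$ and $\phi\in\mathcal B$, and put $h=a+Z$. Whp,*

$$|\langle f_h-F_1(a),\phi\rangle|\lesssim R\|\phi\|_*,\qquad\operatorname{osc}(f_h-F_1(a))\lesssim R^\alpha .$$

*Proof.* We reveal the noise in geometrically decreasing portions. Let $\tau_j=2^{-j}$ and, with independent copies of $Z$, write

$$a_j=a+\sqrt3\sum_{i=1}^j\tau_iZ_i,\qquad h=a_J+\tau_JZ'.$$

This $h$ has the required law, and $F_{\tau_j}(a_j)$ is a martingale starting at $F_1(a)$.

Consider either the functional $\ell(f)=\langle f,\phi\rangle$ with $B=\lambda R\|\phi\|_*$, or $\ell(f)=f(x)-f(y)$ with $B=\lambda R^\alpha$. By Lemmas 1 and 4, the function $\Psi(z)=\ell\big(F_{\tau_j}(a_{j-1}+\sqrt3\tau_jz)\big)$ on $W$ satisfies

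$$|\Psi(z)-\Psi(z')|\le B(1+\|z-z'\|_2).$$

It is therefore within $B$ of the $B$-Lipschitz function $\inf_{z'}\{\Psi(z')+B\|z-z'\|_2\}$. By Gaussian concentration, each of the $J$ martingale increments is whp $\lesssim B$. Taking a union bound over cell centers $x,y$ proves both claims with $F_{\tau_J}(a_J)$ in place of $f_h$.

The remainder $f_h-F_{\tau_J}(a_J)$ is the average of $u=f_h-f_{a_J+\tau_JZ''}$ over a further independent copy $Z''$. Whp, $\min_Q\omega_Q\ge m^{-K-1}$ and $\|Z'\|_2\le m$. Also $\|u\|_2\le Cm$. So (6) gives

$$\mathbb E_{Z''}[u]^2\lesssim m^{K+1}(\tau_Jm^2+\kappa m)\le2m^{-7}.$$

The remainder thus has $[\,\cdot\,]\le1/m$. Its pairing with $\phi$ is at most $C\|\phi\|_*$ in absolute value. Its cell averages differ by at most one and it is 2-Lipschitz, so its oscillation is at most $C$. ∎

Call $h$ an *admissible noise* if it is standard Gaussian on a span $W$ of Haar functions with $V_2\subset W$. An example is $\eta-\bar\eta$. For such $h$, put

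$$f=f_h,\qquad f^R=\mathbb E[f\mid\Pi_Rh].$$

Then $f^N=0$ by symmetry. Whp $\|\Pi_Rh\|_*\lesssim\sqrt mR^{1-d/2}$ for all dyadic $1\le R\le N$. In particular $S(h)\lesssim m$. Also $\|h\|_\infty\lesssim1$ whp.

Apply Lemmas 4 and 5 conditionally on $a=\Pi_Rh$, with the subspace $W\cap V_R$. For fixed $\phi$ and every $R\ge2$, whp

$$[f^R]\lesssim\sqrt mR^{1-d/2},\qquad\operatorname{osc}(f-f^R)\lesssim R^\alpha,\qquad|\langle f-f^R,\phi\rangle|\lesssim R\|\phi\|_*.\tag{9}$$

For fixed $g\in\mathcal B_0$, we have $S(h+g)-S(h)\le\langle f_{h+g},g\rangle$. Apply Lemmas 1, 4 and 5 with $a=g$ and $R=N$. Together with (9), this gives whp

$$S(h+g)-S(h)\lesssim\|g\|_*^2+N^2,\qquad|\langle f,g\rangle|\lesssim N\|g\|_*.\tag{10}$$

Put $\nu=1/(4\sqrt d)$. Let $\xi_Q\ge1$ be the least power of two such that

$$|f(x)-f(y)|\le\nu|x-y|\quad\text{for all }x\in Q,\ y\in\Omega\text{ with }|x-y|\ge\xi_Q .$$

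**Lemma 6 (Steep regions are rare).** *For admissible noise, whp $\sum_Q\xi_Q^2\lesssim m$.*

*Proof.* It suffices to show that $\#\{Q:\xi_Q=2r\}\lesssim m/r^2$ for each dyadic $1\le r\le\sqrt dN$. For such a cell there are $x\in Q$ and $y\in\Omega$ with $r\le|x-y|<2r$ and $|f(x)-f(y)|>\nu r$.

By (9), $\operatorname{osc}(f-f^R)\le\lambda\sqrt R$ for all $R$. If $\lambda\sqrt2>\nu r/2$, then $r\lesssim1$ and the claim is trivial. Otherwise take the largest $R\le N$ with $\lambda\sqrt R\le\nu r/2$. Then $|f^R(x)-f^R(y)|>\nu r/2$. This forces $R<N$, and so $r^2\lesssim R$.

Since $f^R$ is 1-Lipschitz, its values on the balls of radius $\nu r/8$ about $x$ and $y$ differ by at least $\nu r/4$. Each ball meets $\Omega$ in volume at least $cr^d$.

Let $U_Q$ be the box of cells whose indices differ from those of $Q$ by at most $3r$ in each coordinate. The Poincaré inequality gives $\int_{U_Q}|\nabla f^R|\ge cr^d$, and hence

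$$\sum_{Q'\subset U_Q}D_{Q'}(f^R)^2\ge cr^d.$$

Each cell lies in at most $Cr^d$ of these boxes. The number of cells with $\xi_Q=2r$ is therefore at most $C[f^R]^2\lesssim m/R\lesssim m/r^2$. ∎

### A.4 Tilting the potential

**Lemma 7 (Quadratic cost of a tilt).** *Let $h$ be admissible noise and $f=f_h$. Whp, simultaneously for all $g\in\mathcal B$ and $0\le s\le1/(24d)$,*

$$S(h+g)\ge S(h)+\langle f,g\rangle+\frac s2S(g)-\lambda\big(s\sqrt m\,\|g-\bar g\|_2+s^2m+1\big).$$

*Proof.* We may assume $s>0$ and $\bar g=0$. Let $\psi$ be a potential of $g$. Extend $f$ to a 1-Lipschitz function on $\mathbb R^d$, and put $q=2\sqrt d\,s\le1/2$.

*Step 1: approximate boosts.* For $y\in\Omega$ and $p\in\{\pm qe_1,\dots,\pm qe_d\}$, let $z_{y,p}(x)$ solve

$$z=f\big(x-p\,(z-f(y))\big).$$

The right side is a contraction in $z$, so the solution exists and is unique. It satisfies

$$|z_{y,p}(x)-f(x)|\le2q\,|f(x)-f(y)|.\tag{11}$$

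If $x$ changes by $X$ and $z$ changes by $\zeta$, then $|\zeta|\le|X-p\zeta|$. Hence $|\zeta|\le2|X|$, and

$$(\zeta+p\cdot X)^2\le|X|^2+q^2\zeta^2+(p\cdot X)^2\le(1+5q^2)|X|^2 .$$

Thus $z_{y,p}(x)+p\cdot(x-y)$ is $(1+3q^2)$-Lipschitz in $x$.

*Step 2: gluing.* Define

$$\Gamma^\pm_{y,p}(x)=\pm\big(z_{y,\pm p}(x)-f(x)\big)+p\cdot(x-y)+s\psi(y),\qquad f^\pm=f\pm\min_{y\in\Omega}\max_p\Gamma^\pm_{y,p}.$$

The terms $f(x)$ cancel. So $f^+$ is a min–max, and $f^-$ is a max–min, of the functions from Step 1 plus constants. Both are therefore $(1+3q^2)$-Lipschitz.

Let $x\in Q$. The choice $y=x$ gives the value $s\psi(x)$. If $|x-y|\ge\xi_Q$, the three terms of $\Gamma^\pm_{y,p}(x)$ are bounded below as follows:

- the first is at least $-s|x-y|$, by (11);
- the second is at least $2s|x-y|$ for some $p$;
- the third is at least $s\psi(x)-s|x-y|$.

Both minima may therefore be restricted to $|x-y|\le\xi_Q$. It follows that

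$$|f^+-f-s\psi|\le Cs\,\xi_Q\quad\text{on }Q.\tag{12}$$

*Step 3: cancellation of the first order.* The same restriction gives

$$|f^++f^--2f|(x)\le\sup_{|y-x|\le\xi_Q}\max_p|z_{y,p}(x)+z_{y,-p}(x)-2f(x)|.$$

By (11), $z_{y,p}(x)$ is within $2q^2\xi_Q$ of $f\big(x-p(f(x)-f(y))\big)$ for these $y$. With $T=q\xi_Q$, we obtain

$$|f^++f^--2f|(x)\le4q^2\xi_Q+\sum_{i=1}^d\sup_{|t|\le T}|f(x+te_i)+f(x-te_i)-2f(x)|.$$

Each supremum is at most $2T$. If $T\ge1/8$, its integral over $Q$ is thus at most $CT^2$. If $T<1/8$, its integral over $Q\setminus Q_{2T}$ is also at most $CT^2$.

For smooth $f$, the supremum is at most $T\int_{-T}^T|\partial_{ii}f(x+te_i)|\,dt$. By mollification and Lemma 2, its integral over $Q_{2T}$ is at most

$$2T^2|\partial_{ii}f|(Q_{T/2})\le CT^2\log(1/T).$$

In all cases,

$$\int_Q|f^++f^--2f|\le Cs^2\log(1/s)\,\xi_Q^2.\tag{13}$$

*Step 4: testing.* We have $\langle h,f\rangle=S(h)$ and $\langle h,f^-\rangle\le(1+3q^2)S(h)$. Therefore

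$$\langle h,f^+\rangle\ge S(h)-3q^2S(h)+\langle h,f^++f^--2f\rangle\ge S(h)-\lambda(s^2m+1).$$

Here we used (13), Lemma 6, the bounds $S(h)\lesssim m$ and $\|h\|_\infty\lesssim1$, and $s^2\log(1/s)\le(s^2+m^{-2})\log m$. By (12) and Lemma 6,

$$\langle g,f^+\rangle\ge\langle g,f\rangle+sS(g)-\lambda s\sqrt m\,\|g\|_2.$$

Finally, $S(h+g)\ge\langle h+g,f^+\rangle-3q^2\big(S(h)+S(g)\big)$ and $3q^2\le s/2$. Combining these inequalities proves the lemma. ∎

### A.5 Proofs of the main results

From now on, $h=\eta-\bar\eta$ and $f=f_h$.

**Lemma 8 (Noise absorbed by a fit).** *For an $n$-fit $A$, whp*

$$\|A\eta\|_2\lesssim\sqrt n,\qquad\|A\eta\|_*\lesssim\beta,\qquad|\langle f,A\eta\rangle|\lesssim\beta^2 .$$

*Proof.* Let $(\phi_k)$ be an orthonormal eigenbasis of the range of $A$. Then

$$\mathbb E\|H_RA\eta\|_2^2\le\sum_k\|H_R\phi_k\|_2^2\le\min(n,2^dm/R^d)\le4\beta^2/R^2 .$$

This gives the second bound and also $\sum_k\|\phi_k\|_*^2\lesssim\beta^2$. The first bound follows from $\mathbb E\|A\eta\|_2^2\le n$.

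Choose a dyadic $R\in[2,N]$ within a factor of two of $(m/n)^{1/d}$. Both $R\sqrt n$ and $\sqrt mR^{1-d/2}$ are then comparable to $\beta$. By (9),

$$|\langle f,A\eta\rangle|\le C[f^R]\,\|A\eta\|_*+\|A\eta\|_2\Big(\sum_k\langle f-f^R,\phi_k\rangle^2\Big)^{1/2}\lesssim\beta^2+\sqrt n\,R\beta\lesssim\beta^2 .\qquad∎$$

**Proof of Theorem 1.** We may assume $\bar g=0$. In the present units, $t=S(g)$, $\Phi(t)=t^2/(t+m)$, and the error term $\delta^2/(\sigma\epsilon)$ is $\beta^2$. By (1), $\|g\|_*\le2Mt/\sqrt m$.

*Upper bound.* By convexity,

$$S(g+\eta-A\eta)\le\tfrac12S(\eta+2g)+\tfrac12S(\eta-2A\eta).$$

By (10) and the triangle inequality, whp

$$S(\eta+2g)-S(\eta)\lesssim\min(t^2/m,t)+N^2\lesssim\Phi(t)+\beta^2.$$

By the spectral theorem, $A$ is a convex combination of at most $n+1$ orthogonal projections $P$ of rank at most $n$. For each of them, the reflection $\eta'=\eta-2P\eta$ has the law of $\eta$, and $\eta=\eta'-2P\eta'$. If $f'$ is the potential of $\eta'$, then Lemma 8 gives whp

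$$S(\eta')-S(\eta)\le2\langle f',P\eta'\rangle\lesssim\beta^2 .$$

Convexity now gives $S(\eta-2A\eta)-S(\eta)\lesssim\beta^2$.

*Lower bound.* Apply Lemma 7 to $g-A\eta$. By Lemmas 1 and 8, $S(g-A\eta)\ge t-\lambda\beta\sqrt m$. By (1), (10) and Lemma 8,

$$\sqrt m\,\|g-A\eta\|_2\lesssim t/N+\beta\sqrt m,\qquad|\langle f,g-A\eta\rangle|\lesssim Nt/\sqrt m+\beta^2 .$$

Use $s\beta\sqrt m\le s^2m+\beta^2$, and absorb the term $\lambda st/N$ into $st/4$. Whp, for all $0\le s\le1/(24d)$,

$$S(g+\eta-A\eta)-S(\eta)\ge\frac{st}4-\lambda\Big(s^2m+\beta^2+\frac{Nt}{\sqrt m}\Big).$$

Fix this $\lambda\ge3d$ and take $s=t/(8\lambda(t+m))$. Then $st/4-\lambda s^2m\ge\Phi(t)/(64\lambda)$. It remains to note that

$$\frac{\lambda Nt}{\sqrt m}\le\frac{\Phi(t)}{128\lambda}+64\lambda^3N^2 .$$

For $t\le m$ this is the arithmetic–geometric mean inequality. For $t>m$ it follows from $\Phi(t)\ge t/2$ and $N/\sqrt m\le m^{-1/6}$. Since $N\le\beta$, the proof is complete. ∎

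**Proof of Theorem 2.** Whp, the bounds just proved hold for all $\theta$ with a common factor $\lambda$. Let $t_0=\min_\theta S(g_\theta)$ and $t_1=\max(t_0,\beta\sqrt m)$. Compare $\theta^*$ with a candidate attaining $t_0$. Since $\beta^2\le2\Phi(\beta\sqrt m)$,

$$\Phi(S(g_{\theta^*}))\le\lambda^2\big(\Phi(t_0)+2\beta^2\big)\le5\lambda^2\Phi(t_1)\le\Phi(5\lambda^2t_1).$$

The function $\Phi$ is strictly increasing, so $S(g_{\theta^*})\le5\lambda^2t_1$. ∎

**Proof of Theorem 3.** In the present units, $\delta_0$ is $\beta_0\sqrt m$ with $\beta_0=\max(N,m^{1/4})$. Put $t=S(g)$.

*Part 1.* By (9) with $R=N$, whp $\|f_h\|_2\le\lambda\sqrt mN^\alpha=\lambda\beta_0^2$. On the set of such $h$, the function $S$ is $\lambda\beta_0^2$-Lipschitz, because $S(h)-S(h')\le\langle f_h,h-h'\rangle$. Extend this restriction to $\mathcal B_0$ with the same Lipschitz constant. Gaussian concentration then gives a number $\mu$ such that whp $|S(h)-\mu|\le\lambda\beta_0^2$, with a larger $\lambda$. Take $c_*=\mu+\lambda\beta_0^2$.

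If $t\ge\Lambda\beta_0\sqrt m$, then $\Phi(t)\ge\Lambda\beta_0^2/2$. The lower bound from the proof of Theorem 1, with $A=0$ and $n=1$, gives $S(h+g)>c_*$ whp when $\gamma$ is large.

*Part 2.* If $d\le4$, then $\beta_0=N$, and (1) gives $\|g-\bar g\|_2\le M/\Lambda$. This bounds the total variation distance between the laws of $h$ and $h+g-\bar g$, which suffices.

Let $d\ge5$. The proof of Theorem 1 gives whp

$$|S(h+g)-S(h)|\le x:=\lambda\big(\sqrt m/\Lambda^2+m^{2/5}\big).$$

Write $S(h)=\|h\|_2\,S(h/\|h\|_2)$. The two factors are independent. The first is a chi variable, whose density is at most one. By Lemma 1, the second is at least

$$c\|h\|_1/\|h\|_2\ge c\|h\|_2/\|h\|_\infty\gtrsim\sqrt m\quad\text{whp}.$$

Every interval of length $2x$ therefore contains $S(h)$ with probability $\lesssim x/\sqrt m+m^{-K}$. For large $\gamma$ this is $o(1/\log m)$. ∎

**Proof of Proposition 1.** For an orthogonal projection,

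$$\|r_\theta\|_2^2=\|g_\theta\|_2^2+2\langle g_\theta,\eta\rangle+\|\eta\|_2^2-\|A_\theta\eta\|_2^2.\tag{14}$$

Whp, $|\langle g_\theta,\eta\rangle|\lesssim\|g_\theta\|_2$ and $\big|\|A_\theta\eta\|_2^2-n\big|\lesssim\sqrt n$ for all $\theta$. Comparing a minimizer with a candidate of zero misfit gives $\|g_\theta\|_2^2\lesssim\sqrt n$. ∎

**Proof of Theorem 4.** *Part 1.* Put $\zeta=A_1\eta$ and $h'=h-\zeta$. Since $n\le m/\Lambda$, no column of $L_1$ is a finest Haar function. So $h'$ is admissible noise, independent of $\zeta$.

Let $R$ be the side of the support of $w_{n+1}$, which is comparable to $(m/n)^{1/d}$. The function $\zeta$ is constant on blocks of side $R/2$ and has pointwise variance at most $(R/2)^{-d}$. Whp,

$$\|\zeta\|_\infty\lesssim\sqrt{n/m},\qquad\|\zeta\|_2^2\ge n/2,$$

where the second bound uses $n\ge\log^2m$. Thus $\|\zeta\|_1\gtrsim\sqrt{nm}$. By Lemma 1, Lemma 8, and (10) applied conditionally on $\zeta$, whp

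$$S(\zeta)\ge\beta\sqrt m/\lambda,\qquad\|\zeta\|_2\le\lambda\sqrt n,\qquad|\langle f_{h'},\zeta\rangle|\le\lambda N\beta .$$

Take $\lambda\ge24d$ large enough to serve also in Lemma 7. That lemma, applied to $h'$ and $\zeta$ with $s=\beta/(4\lambda^2\sqrt m)$, gives

$$S(h)-S(h')\ge\frac{\beta^2}{16\lambda^3}-\lambda N\beta-\beta\sqrt n-\lambda.\tag{15}$$

The true fit gains much less. By (10), whp $|\langle f,w_1\rangle|\lesssim N^2$. For each finest Haar function $w_k$, the Lipschitz bound gives $|\langle f,w_k\rangle|\le C$. All coefficients $\langle\eta,w_k\rangle$ are whp $\lesssim1$ in absolute value. Hence

$$S(h)-S(r_0)\le\langle f,A_0\eta\rangle\lesssim N^2+n.\tag{16}$$

By (1) and the assumption on $t$, we have $\|b\|_*\lesssim\beta/\Lambda$. Since $S(r_1)=S(h'+b)$, estimate (10) gives whp

$$S(r_1)-S(h')\lesssim\beta^2/\Lambda^2+N^2.\tag{17}$$

Finally,

$$N/\beta=n^{1/d-1/2}\le\Lambda^{-1/6},\qquad\sqrt n/\beta=(n/m)^{1/d}\le\Lambda^{-1/d}.$$

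For large $\gamma$, the first term on the right of (15) therefore exceeds the sum of all the error terms in (15)–(17). So $S(r_0)>S(r_1)$ whp.

*Part 2.* Here $\|b\|_2\le4n^{1/4}/\Lambda$ in the present units. By (14),

$$\|r_1\|_2^2-\|r_0\|_2^2=\|b\|_2^2+2\langle b,\eta\rangle+\|A_0\eta\|_2^2-\|A_1\eta\|_2^2 .$$

The two ranges are orthogonal, so $\|A_0\eta\|_2^2$ and $\|A_1\eta\|_2^2$ are independent $\chi^2_n$ variables. Divide by $2\sqrt n$ and let $m\to\infty$. The first two terms tend to zero in probability, and the remaining difference tends to a standard normal variable. This holds uniformly over the permitted $n$ and $t$, so the probability of the wrong choice tends to $1/2$. ∎

## References

[1] M. A. Puthawala, C. D. Hauck and S. J. Osher. Diagnosing forward operator error using optimal transport. arXiv:1810.12993, 2018.

[2] B. Engquist, B. D. Froese and Y. Yang. Optimal transport for seismic full waveform inversion. arXiv:1602.01540, 2016.

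[3] E. Lager, G. Mordant and A. Moscovich. Quantifying the noise sensitivity of the Wasserstein metric for images. arXiv:2510.01015, 2025.

[4] M. Ajtai, J. Komlós and G. Tusnády. On optimal matchings. *Combinatorica* 4, 1984.

[5] V. Armegioiu, M. Goldman, F. Grotto and D. Trevisan. Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717, 2026.

[6] S. Feng and G. Mordant. Fluctuations of the quadratic matching cost on the flat torus: dimensions two, three and four. arXiv:2609.26597, 2026.

[7] S. Feng. Fluctuations of the quadratic matching cost on the flat torus: dimensions five and higher. arXiv:2610.14304, 2026.

[8] M. Goldman, L. Koch and D. Trevisan. Large-scale regularity theory for optimal $p$-transport maps and application to concentration in the matching problem. arXiv:2611.25660, 2026.

[9] E. Bernton, P. E. Jacob, M. Gerber and C. P. Robert. On parameter estimation with the Wasserstein distance. arXiv:1701.05146, 2017.

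[10] R. Sadhu, Z. Goldfeld and K. Kato. Limit distribution theory for the smooth 1-Wasserstein distance with applications. arXiv:2107.13494, 2021.

[11] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[12] Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8, 2002.

[13] A. Delalande and Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Mathematical Journal* 172, 2023.

[14] G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Annales de l'Institut Fourier* 15, 1965.

[15] P. Dario, M. Harel and R. Peled. Random-field random surfaces. *Probability Theory and Related Fields* 186, 2023.

[16] R. Bartnik and L. Simon. Spacelike hypersurfaces with prescribed boundary values and mean curvature. *Communications in Mathematical Physics* 87, 1982.

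[17] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
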